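# The orthogonality constraint can make spurious minima deep in blind source separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—For strongly multimodal sources, the mutual information criterion can have spurious local minima, with or without prewhitening. We study their depth, that is, how much the criterion must rise on the way to a solution. The $K$ sources are identically distributed, with finitely many Gaussian modes of common width $\sigma$. Under the orthogonality constraint, for any arrangement of at least two modes, large $K$ and $\sigma$ small enough (depending on $K$), some spurious minimum has a depth at least proportional to $K$. Without the constraint, for equally spaced modes with uniform or binomial weights and $\sigma$ small enough, all depths are bounded independently of $K$. The gap does not require exponentially small $\sigma$. If $K-1$ is a large prime, $\sigma=K^{-4}$ and there are $n+1$ unit-spaced modes with binomial weights, $(\log K)^3\le n\le K$, the largest depth is at least $K/100$ with the constraint and at most $\log K+2$ without it.**

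***Index Terms*—Blind source separation. Mutual information. Prewhitening. Local minima. Energy barrier.**

## I. Introduction

In blind source separation one observes $\mathbf X=\mathbf{AS}$, where $\mathbf S$ has $K$ independent components and $\mathbf A$ is an unknown invertible matrix. One looks for a matrix $\mathbf B$ that makes the components of $\mathbf Y=\mathbf{BX}$ independent, and the reference criterion is their mutual information [1], [2]. It may be minimized over all invertible matrices. Often the data are first whitened and the search is restricted to orthogonal matrices, which halves the number of parameters and retains the solutions. The familiar price of this constraint is a loss of accuracy on finite samples [3].

Either search may stop at a local minimum where the sources are still mixed. This was first seen in simulations [4], [5]. Pham and Vrins [6] proved it for two bimodal sources with narrow Gaussian modes. Their minimum, a rotation by $45^\circ$, is present both with and without the constraint. Vrins, Pham and Verleysen [7] treated the entropy of a single output for any number of sources, by relating it to a discrete entropy. In contrast, the sum of the fourth powers of the matrix entries, to which the kurtosis criterion reduces for identically distributed sources, has no spurious maximum on the orthogonal group [8].

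These works decide whether spurious minima exist. They do not say how hard such minima are to leave, which is what matters for remedies such as annealing [9] or exhaustive search over plane rotations [4]. In this paper we measure that difficulty and find that the two searches differ sharply. For $K$ sources of the type used in [6], with modes narrow enough for the given $K$, we prove the following.

- Without the constraint, a solution can be reached from any starting point along a path on which the mutual information rises by at most $1+\log2$.
- With the constraint and for large $K$, there is a local minimum from which every path to a solution rises by at least $K(\log2)/200$.

The first bound extends to equally spaced modes with uniform or binomial weights (Section III), and the second to any finite set of modes (Section IV-A). Section IV-B obtains a linear depth for a polynomially small mode width, when the number of modes grows with $K$. In that example, descent methods that rotate few outputs at a time stay trapped even if they search the rotations exhaustively.

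## II. Depth of a local minimum

We write $H$ for differential entropy, $h$ for discrete entropy and $I$ for mutual information, with natural logarithms [10]. The sources are

$$S_j=U_j+\sigma Z_j,\qquad j=1,\dots,K.$$

All these variables are independent, the $Z_j$ are standard normal, and the $U_j$ have a common law on a finite set of at least two points. Up to location and scale, the sources of [6] correspond to $U_j$ uniform on $\{0,1\}$.

For a nonzero row vector $\mathbf w$ and an independent standard normal $Z$, put

$$f_\sigma(\mathbf w)=I(\mathbf U;\mathbf{wU}+\sigma\|\mathbf w\|Z)=H(\mathbf{wS})-\log\|\mathbf w\|-\tfrac12\log(2\pi e\sigma^2).$$

This function is continuous and scale invariant. As $\sigma\downarrow0$ it increases, by data processing, and its limit is $f_0(\mathbf w)=h(\mathbf{wU})$ [7]. Let $\mathbf W=\mathbf{BA}$ have rows $\mathbf w_i$. Up to an additive constant, the mutual information of the outputs is

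$$C_\sigma(\mathbf W)=\sum_{i=1}^K\big[f_\sigma(\mathbf w_i)+\log\|\mathbf w_i\|\big]-\log|\det\mathbf W|.$$

After prewhitening, $\mathbf W$ may be taken orthogonal, and then $C_\sigma(\mathbf W)=\sum_if_\sigma(\mathbf w_i)$.

A matrix is *separating* if it has exactly one nonzero entry in each row and column. A local minimum that is not separating is *spurious*. In the spirit of [9], we define the *depth* of $\mathbf W$ as

$$D(\mathbf W)=\inf_\Gamma\ \max_t C_\sigma(\Gamma(t))-C_\sigma(\mathbf W),$$

where $\Gamma$ runs over the continuous paths of invertible matrices from $\mathbf W$ to a separating matrix. For orthogonal $\mathbf W$, the depth $D^\perp(\mathbf W)$ is defined in the same way with paths of orthogonal matrices.

Our lower bounds use the following *wall argument*. Let $\Theta$ be a continuous function on the orthogonal matrices, with $\Theta(\mathbf W_0)<\tau$ and with $\Theta>\tau$ at every separating matrix. Suppose that, for some $L>0$,

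$$C_\sigma\ge C_\sigma(\mathbf W_0)+L\quad\text{on }\{\Theta=\tau\}.\tag{1}$$

A minimizer of $C_\sigma$ on the compact set $\{\Theta\le\tau\}$ then has $\Theta<\tau$, so it is a spurious local minimum. Every path from it to a separating matrix meets $\{\Theta=\tau\}$, so its depth $D^\perp$ is at least $L$.

## III. Shallow minima without the constraint

*Theorem 1:* Let $U_1$ be uniform on $\{0,\dots,m-1\}$ with $m\ge2$, or binomial with parameters $n\ge1$ and $1/2$.

(a) For every $K$ and all $\sigma$ small enough (depending on $K$ and the law), every invertible $\mathbf W$ satisfies
$$D(\mathbf W)\le h(U_1)+1.$$

(b) If $K$ exceeds an absolute constant and $\sigma\le K^{-4}$, every invertible $\mathbf W$ satisfies
$$D(\mathbf W)\le h(U_1)+\tfrac12\log K+1.$$

These laws are assumed throughout the section. All lemmas are proved in the Appendix.

### A. Moving one row at a time

Let $\mathbf w$ be a row of $\mathbf W$ and $\mathbf c$ the corresponding column of $\mathbf W^{-1}$. Replacing $\mathbf w$ by $\mathbf v$ multiplies the determinant by $\mathbf{vc}$. On the half-space $\mathbf{vc}>0$ the matrix therefore stays invertible, and the criterion changes by $\Phi_\sigma(\mathbf v)-\Phi_\sigma(\mathbf w)$, where

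$$\Phi_\sigma(\mathbf v)=f_\sigma(\mathbf v)+\log\frac{\|\mathbf v\|}{\mathbf{vc}}.$$

Let $\mathbf e$ be a signed coordinate vector with $\mathbf{ec}=\|\mathbf c\|_\infty$. We shall move $\mathbf w$ to $\mathbf e$. The first lemma controls the end of this move and the second its course. Put $\kappa(\mu)=\mu(3-\log\mu)$ and $\log^+x=\max(\log x,0)$.

*Lemma 1:* If $\|\mathbf w\|=1$ and $0<2\sigma\le\tau\le K^{-1/2}$, then
$$f_\sigma(\mathbf w)\ge h(U_1)+\log\|\mathbf w\|_1-K\tau-\kappa(\sigma/\tau).$$

Since $\mathbf{wc}\le\|\mathbf w\|_1\|\mathbf c\|_\infty$ and $f_\sigma(\mathbf e)\le h(U_1)$, this gives

$$\Phi_\sigma(\mathbf e)\le\Phi_\sigma(\mathbf w)+K\tau+\kappa(\sigma/\tau).\tag{2}$$

*Lemma 2:* If $\mathbf{wc}>0$, then on the segment from $\mathbf w$ to $\mathbf e$,
$$\Phi_\sigma\le\Phi_\sigma(\mathbf w)+h(U_1)+\log^+\frac{\mathbf{wc}}{\|\mathbf w\|\,\|\mathbf c\|_\infty}.$$

*Proof of Theorem 1(b):* The last term in Lemma 2 is at most $\frac12\log K$. Move the rows in turn, recomputing $\mathbf c$ each time. The final matrix is invertible and its rows are signed coordinate vectors, so it is separating. With $\tau=1/(2K^2)$, the errors in (2) add up to at most $\frac12+K\kappa(2/K^2)$, which is below $1$ for large $K$. ∎

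### B. A bound independent of the number of sources

To remove the term $\frac12\log K$, we first move to a nearby vector at which the discrete entropy can be used. We then delete the entries of that vector in a suitable order.

*Lemma 3:* Fix $K$ and $\epsilon>0$. For all small enough $\sigma$, the following holds for all $\mathbf w,\mathbf c$ with $\mathbf{wc}>\|\mathbf w\|\|\mathbf c\|_\infty$. There is a vector $\mathbf w^*$ with $\mathbf w^*\mathbf c>0$ such that $\Phi_0(\mathbf w^*)\le\Phi_\sigma(\mathbf w)+\epsilon$, and $\Phi_\sigma\le\Phi_\sigma(\mathbf w)+\epsilon$ on the segment from $\mathbf w$ to $\mathbf w^*$.

*Lemma 4:* Put $\beta=\log2+\frac14<0.95$. If $\mathbf w^*\mathbf c>0$, there is a path in the half-space from $\mathbf w^*$ to a vector $\mathbf e'$ with a single nonzero entry, such that $\Phi_0(\mathbf e')\le\Phi_0(\mathbf w^*)+\beta$, and $\Phi_0\le\Phi_0(\mathbf w^*)+h(U_1)+\beta$ along the path.

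*Proof of Theorem 1(a):* Let $\epsilon=0.05/K$. Choose $\tau$, and then $\sigma$, so small that the error in (2) is at most $\epsilon$ and Lemma 3 applies.

If $\mathbf{wc}\le\|\mathbf w\|\|\mathbf c\|_\infty$, go straight to $\mathbf e$ by Lemma 2. Otherwise go through $\mathbf w^*$ and $\mathbf e'$ to $\mathbf e$, using Lemmas 3, 4 and 2 and the inequality $\Phi_\sigma\le\Phi_0$. The last term of Lemma 2 vanishes when the segment starts at $\mathbf e'$.

In both cases the criterion rises by at most $h(U_1)+\beta+\epsilon$ during the move, and ends at most $\epsilon$ above its starting value. Treating the rows in turn gives $D(\mathbf W)\le h(U_1)+\beta+K\epsilon$. ∎

## IV. Deep minima under the orthogonality constraint

### A. Arbitrary modes

If $U_1$ is integer valued, put $\eta=h(U_1\mid U_1+U_2)$. Otherwise put $\eta=2\pi_1\pi_2\log2$, where $\pi_1,\pi_2$ are the probabilities of two of its values. In both cases $\eta>0$. For the sources of [6], $\eta=\frac12\log2$.

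*Theorem 2:* For every law of $U_1$ there is a $K_0$ with the following property. If $K\ge K_0$ and $\sigma$ is small enough (depending on $K$ and the law), then $C_\sigma$ has a spurious local minimum on the orthogonal matrices with
$$D^\perp\ge\eta K/100.$$

The minimum of [6] comes from a row with two equal entries. The next lemma gives the cost of breaking many such equalities. Let $\operatorname{rk}(\mathbf y)$ be the dimension of the vector space over $\mathbb Q$ spanned by the entries of $\mathbf y$.

*Lemma 5:* Suppose that $x_{a_i}=x_{b_i}$ for $r$ disjoint pairs of indices $\{a_i,b_i\}$, and that the $r$ numbers $y_{a_i}-y_{b_i}$ are linearly independent over $\mathbb Q$. Then $h(\mathbf{yU}\mid\mathbf{xU})\ge r\eta$.

Taking $\mathbf x=\mathbf 0$ gives $h(U_1)\ge\eta$ and $h(\mathbf{yU})\ge\lfloor\operatorname{rk}(\mathbf y)/2\rfloor\eta$.

We now construct an orthogonal matrix that cannot be moved without breaking many equalities. Let $p=6N+1$ be a prime with $N\ge2$, and index vectors by the field $\mathbb F_p$. Let $\alpha$ generate $\mathbb F_p^*$, so that $\zeta=\alpha^N$ generates the group $G$ of sixth roots of unity. With $\ell=\lfloor N/2\rfloor$ and $\omega=e^{2\pi\mathrm i/p}$, put

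$$F=\bigcup_{i=0}^{\ell-1}\alpha^iG,\qquad \Pi_{ax}=\frac1p\sum_{\xi\in F}\omega^{\xi(x-a)},\qquad\mathbf V=\mathbf I-2\mathbf\Pi.$$

Here $\mathbf\Pi$ is the projector onto the frequencies in $F$. It is real because $F=-F$, so $\mathbf V$ is symmetric and orthogonal. The diagonal entries $1-12\ell/p$ of $\mathbf V$ lie strictly between $0$ and $1$.

Put $\rho_a(x)=a+\zeta(x-a)$. Since $\zeta F=F$,

$$V_{\rho_a(b),\rho_a(x)}=V_{bx}.\tag{3}$$

In particular, the row $\mathbf v_a$ of $\mathbf V$ is invariant under $\rho_a$.

*Lemma 6:* If a real vector $\mathbf y$ has $k$ nonzero entries, $1\le k\le N$, then $\operatorname{rk}(\mathbf{yV})\ge N/2+1-k$.

*Lemma 7:* Let $\mathbf\Omega$ be an antisymmetric $p\times p$ matrix, and let $\mathcal B$ be the set of indices $a$ whose row $\mathbf\Omega_a$ is not invariant under $\rho_a$. Then every row of $\mathbf\Omega$ has at most $3|\mathcal B|$ nonzero entries.

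*Proof of Theorem 2:* For large $K$, the prime number theorem for arithmetic progressions gives a prime $p=6N+1\le K$ with $N/16>K/100$. Let $\mathbf W_0=\operatorname{diag}(\mathbf V,\mathbf I_{K-p})$, and split $\mathbf U$ accordingly into $\mathbf U'$ and $\mathbf U''$. Let $\Theta(\mathbf W)$ be the Frobenius distance between the first $p$ rows of $\mathbf W$ and those of $\mathbf W_0$. We claim that, for some $\tau>0$, all orthogonal $\mathbf W$ with $0<\Theta(\mathbf W)\le\tau$ satisfy

$$C_0(\mathbf W)\ge C_0(\mathbf W_0)+\eta N/16.\tag{4}$$

Suppose instead that (4) fails along a sequence with $\epsilon=\Theta(\mathbf W)\to0$. After passing to a subsequence, the blocks of $\mathbf W$ satisfy

$$(\mathbf W_{11}-\mathbf V)/\epsilon\to\mathbf\Delta,\qquad\mathbf W_{12}/\epsilon\to\mathbf M,\qquad\mathbf W_{22}\to\mathbf Q,$$

with $(\mathbf\Delta,\mathbf M)\ne\mathbf 0$. From $\mathbf{WW}^{\mathrm T}=\mathbf I$ we get that $\mathbf\Delta=\mathbf{\Omega V}$ with $\mathbf\Omega$ antisymmetric, that $\mathbf W_{21}/\epsilon\to-\mathbf{QM}^{\mathrm T}\mathbf V$, and that $\mathbf Q$ is orthogonal.

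The vector $\mathbf U$ takes finitely many values. We may therefore also assume that, for each row $\mathbf w_i$, the set of pairs of values with $\mathbf w_i\mathbf u=\mathbf w_i\tilde{\mathbf u}$ is the same all along the sequence. These equalities pass to the limit, first directly and then after division by $\epsilon$. Hence, for each of the first $p$ rows, $\mathbf w_a\mathbf U$ determines both $\mathbf v_a\mathbf U'$ and $\mathbf\Delta_a\mathbf U'+\mathbf M_a\mathbf U''$. The excess entropy of this row thus satisfies

$$h(\mathbf w_a\mathbf U)-h(\mathbf v_a\mathbf U')\ge h(\mathbf\Delta_a\mathbf U'+\mathbf M_a\mathbf U''\mid\mathbf v_a\mathbf U').\tag{5}$$

For the other rows, the excess $h(\mathbf w_j\mathbf U)-h(U_1)$ is also nonnegative. We obtain a contradiction by showing that the excesses add up to at least $\eta N/16$.

*Case $\mathbf M=\mathbf 0$.* Then $\mathbf\Omega\ne\mathbf 0$, so the set $\mathcal B$ of Lemma 7 is not empty. For $a\in\mathcal B$, put $\mathbf y=\mathbf\Omega_a\circ\rho_a-\mathbf\Omega_a\ne\mathbf 0$. By (3), the entries of $\mathbf{yV}$ are the differences $\Delta_{a,\rho_a(x)}-\Delta_{ax}$.

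The pairs $\{x,\rho_a(x)\}$, $x\ne a$, are the sides of disjoint hexagons, so they split into two families of disjoint pairs. The row $\mathbf v_a$ is constant on each pair. One of the families carries at least $\operatorname{rk}(\mathbf{yV})/2$ rationally independent differences, and at least one since $\mathbf{yV}\neq\mathbf 0$. By (5) and Lemma 5, row $a$ has excess at least $\eta\max\{1,\operatorname{rk}(\mathbf{yV})/2\}$.

This suffices if $|\mathcal B|\ge N/16$. Otherwise, by Lemma 7, $\mathbf y$ has at most $6|\mathcal B|<3N/8$ nonzero entries. Lemma 6 then gives $\operatorname{rk}(\mathbf{yV})\ge N/8$, and row $a$ alone suffices.

*Case $\mathbf M\ne\mathbf 0$.* Conditioning on $\mathbf U'$ in (5) shows that each nonzero row of $\mathbf M$ contributes at least $h(U_1)\ge\eta$. So we may assume that there are fewer than $N/16$ such rows. Take a nonzero row $\mathbf y$ of $-\mathbf{QM}^{\mathrm T}$. It has fewer than $N/16$ nonzero entries. Given $\mathbf U''$, the corresponding output $\mathbf w_j\mathbf U$ determines $\mathbf{yVU}'$. Lemmas 5 and 6 give $h(\mathbf w_j\mathbf U)\ge7\eta N/32$, which exceeds $h(U_1)+\eta N/16$ for large $K$.

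This proves (4). Decrease $\tau$ if necessary, so that $\Theta>\tau$ at all separating matrices. As $\sigma\downarrow0$, the open sets $\{C_\sigma>C_0(\mathbf W_0)+\eta K/100\}$ increase, and by (4) they cover the compact set $\{\Theta=\tau\}$. Hence each of them covers it once $\sigma$ is small enough. Since $C_\sigma(\mathbf W_0)\le C_0(\mathbf W_0)$, condition (1) holds with $L=\eta K/100$. ∎

### B. Modes of polynomially small width

The preceding proof gives no value of $\sigma$. It also uses single outputs whose entropy changes by an amount of order $K$, which is impossible when $\sigma$ is only polynomially small. In the next example, many outputs must instead lose a little at the same time.

*Theorem 3:* Let $K=p+1$, where $p$ is a prime exceeding an absolute constant. Let $U_1$ be binomial with parameters $n$ and $1/2$, where $(\log K)^3\le n\le K$, and let $0<\sigma\le K^{-2/3}$. Then $C_\sigma$ has a spurious local minimum on the orthogonal matrices with
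$$D^\perp\ge K/100.$$

Choose a representative in $\mathbb F_p^2$ for each of the $K$ points of the projective line, and let $\chi$ be the Legendre symbol. Paley's matrix [11], defined by $P_{ab}=\chi(\det(a,b))$, has zero diagonal and entries $\pm1$ elsewhere, and it satisfies $\mathbf{PP}^{\mathrm T}=p\mathbf I$. Let $\mathbf W_0=\mathbf P/\sqrt p$, with rows $\mathbf r_a$. The rows of $\mathbf P$ generate a lattice $\Lambda$ isometric to $\sqrt p\,\mathbb Z^K$. For a set $J$ of indices, let $\mathbf\Pi_J$ be the orthogonal projector onto the span of the $\mathbf r_a$, $a\in J$.

*Lemma 8:* If $|J|\ge2K/3$, $\mathbf z\in\mathbb Z^K$ and $\|\mathbf z\mathbf\Pi_J\|\le2/5$, then $\mathbf z\in\Lambda$.

Thus, while two thirds of the rows stay in place, no integer vector shorter than the rows of $\mathbf P$ is available to the others. To turn this into an entropy bound, put

$$s=K^{-2/3},\qquad T=\sqrt{\log K}/s,\qquad\tau=4s/\sqrt n.$$

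Let $\theta(\mathbf v)$ be the distance from $\mathbf v$ to the nearest of the vectors $\pm\mathbf r_a$. Let $h^*=h(\mathbf r_a\mathbf U)$, which is the entropy of the binomial law with parameters $np$ and $1/2$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in all other quantities.

*Lemma 9:* Let $\|\mathbf v\|=1$.

(i) If $\theta(\mathbf v)\le\tau$, then $f_\sigma(\mathbf v)\ge h^*-o(1)$.

(ii) If $\theta(\mathbf v)\ge\tau$ and $\|\mathbf v\mathbf\Pi_J\|\le1/(5T)$ for some $J$ with $|J|\ge2K/3$, then $f_\sigma(\mathbf v)\ge h^*+\frac12\log(8/e^2)-o(1)$.

*Proof of Theorem 3:* Let $\Theta(\mathbf W)$ be the $\lceil2K/3\rceil$-th smallest of the numbers $\theta(\mathbf w_i)$. This function is continuous, vanishes at $\mathbf W_0$, and exceeds $\tau$ at the separating matrices.

Suppose that $\Theta(\mathbf W)=\tau$. The rows can then be split into $\lceil2K/3\rceil$ *pinned* rows with $\theta\le\tau$ and $\lfloor K/3\rfloor$ *free* rows with $\theta\ge\tau$. Being mutually orthogonal, the pinned rows are close to vectors $\pm\mathbf r_a$ with distinct indices $a$. Let $J$ be the set of these indices.

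The free rows are orthonormal and orthogonal to the pinned ones. Bessel's inequality therefore gives

$$\sum_{\mathbf v\text{ free}}\|\mathbf v\mathbf\Pi_J\|^2=\sum_{a\in J}\ \sum_{\mathbf v\text{ free}}(\mathbf v\mathbf r_a^{\mathrm T})^2\le K\tau^2.$$

So Lemma 9(ii) applies to all but $25T^2K\tau^2=400K(\log K)/n$ of the free rows. For the exceptions we use $f_\sigma\ge0$. As $h^*=O(\log K)$, they cost $O(K(\log K)^2/n)=o(K)$ in total. Lemma 9(i) applies to the pinned rows. Since $\frac12\log(8/e^2)>0.039$, we obtain

$$C_\sigma(\mathbf W)\ge Kh^*+0.013K-o(K).$$

On the other hand $C_\sigma(\mathbf W_0)\le Kh^*$, so (1) holds with $L=K/100$. ∎

*Corollary:* In the setting of Theorem 3, let $\sigma=K^{-4}$.

(i) Without the constraint, every depth is at most $\log K+2$.

(ii) With the constraint, the largest depth of a local minimum lies between $K/100$ and $5K\log K$.

(iii) Consider an algorithm that, at each step, applies an arbitrary rotation to fewer than $K/(500\log K)$ outputs without increasing the criterion. Started at the minimum constructed above, it never separates the sources: two thirds of its rows always remain within $\tau$ of the vectors $\pm\mathbf r_a$.

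*Proof:* Part (i) follows from Theorem 1(b), because (6) below gives $h(U_1)\le1+\frac12\log n$. Part (ii) follows from Theorem 3 and the bound $0\le f_\sigma\le\frac12\log(1+n/(4\sigma^2))\le5\log K$. For (iii), join successive iterates by a continuous rotation of the outputs concerned. By the same bound, the criterion rises by less than $K/100$ during such a rotation, so the path never meets $\{\Theta=\tau\}$. ∎

Part (iii) covers Jacobi sweeps with exhaustive search over each angle, as in [4], when they are applied to the exact criterion.

## V. Conclusion

The $45^\circ$ minimum of [6] does not distinguish between the constrained and the unconstrained criteria. With many sources the two behave very differently. For the same source law and narrow enough modes, the unconstrained criterion has only minima of bounded depth, whereas the constrained one has minima whose depth grows at least linearly with the number of sources. Prewhitening can therefore carry a cost in optimization, in addition to its known statistical cost.

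Three questions remain open. In our results $\sigma$ decreases with $K$, and we do not know whether the constrained depth can be unbounded for one fixed source density. Theorem 1 is proved only for uniform and binomial weights. Finally, we have not estimated the probability that a random start leads to a deep minimum.

## Appendix: Proofs of Lemmas

We first record three inequalities. For an integer valued variable $R$ (see [10]),

$$h(R)\le\tfrac12\log\big[2\pi e(\operatorname{var}R+\tfrac1{12})\big].\tag{6}$$

Gibbs' inequality, with the law proportional to $\mu^{|r|}$ on the integers, gives

$$h(R)\le\kappa(\mu)\quad\text{if }\mathrm E|R|\le\mu\le\tfrac12.\tag{7}$$

The third inequality concerns the laws of Theorem 1. Let $\mathbf w$ have $k\ge2$ nonzero entries, and let $\mathbf w'$ be obtained by setting to zero one of them, $w_j$, of smallest modulus. Then

$$h(\mathbf w'\mathbf U)-\log\|\mathbf w'\|\le h(\mathbf{wU})-\log\|\mathbf w\|+\frac1{4k(k-1)}.\tag{8}$$

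To see this, let $v=\operatorname{var}U_1$. We have $\log\mathrm Ee^{t(U_1-\mathrm EU_1)}\le vt^2/2$. Indeed, for the uniform law the expectation equals $\sinh(mt/2)/[m\sinh(t/2)]$, and $x^2/6-\log(\sinh x/x)$ increases for $x>0$. The binomial law is a convolution power of the case $m=2$.

By the variational formula for relative entropy, a law whose mean differs from $\mathrm EU_1$ by $\delta$ has divergence at least $\delta^2/(2v)$ from the law of $U_1$. With $x=w_j^2/\|\mathbf w\|^2\le1/k$, the squared correlation of $U_j$ and $\mathbf{wU}$, it follows that

$$h(\mathbf{wU})-h(\mathbf w'\mathbf U)=I(U_j;\mathbf{wU})\ge\frac{\operatorname{var}\mathrm E(U_j\mid\mathbf{wU})}{2v}\ge\frac x2.$$

Now (8) follows from $\log(\|\mathbf w\|/\|\mathbf w'\|)=-\frac12\log(1-x)\le\frac x2+\frac{x^2}{4(1-x)}$.

### Proof of Lemma 1

Put $h_k=h(U_1+\dots+U_k)$ and $\gamma_k=h_k-h_1-\frac12\log k$. We first show that $\gamma_k\ge0$.

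Harremoës and Vignat [12] proved that $e^{2h}$ of the binomial law with parameters $n$ and $1/2$ is superadditive in $n\ge1$. This settles the binomial case, including $m=2$.

For $m\ge3$, inequality (8) with equal weights gives $\gamma_k\ge\gamma_l-1/(4l)$ for $k\ge l$. Further, $h_2-h_1=\log m-2\Sigma/m^2$, where $\Sigma=\sum_{j<m}j\log j+\frac m2\log m$ is the trapezoidal sum for $\int_0^mx\log x\,dx$. This sum exceeds the integral by at most $\frac14+\sum_{j=1}^{m-1}\frac1{12j}$. Hence

$$\gamma_2\ge\frac{1-\log2}2-\frac{4+\log m}{6m^2}.$$

The right side is positive for $m\ge3$ and exceeds $1/8$ for $m\ge6$. For $m=3,4,5$, direct evaluation gives $\gamma_3>0.10,\ 0.13,\ 0.14$ respectively, all above $1/12$. So $\gamma_k\ge0$ in every case.

Now let $J=\{j:|w_j|\ge\tau\}$ and $k=|J|\ge1$. Then $\|\mathbf w\|_1\le\sqrt k+K\tau$, so $\log\|\mathbf w\|_1\le\frac12\log k+K\tau$. As the law of $U_1$ is symmetric, we may assume $w_j>0$ on $J$. Put $X=\sum_{j\in J}w_jU_j$ and, with $\Xi$ independent and uniform on $[0,1]$,

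$$Q=\lfloor X/\tau+\Xi\rfloor,\qquad Q'=\lfloor(X+\sigma Z)/\tau+\Xi\rfloor.$$

Then $\mathrm E|Q-Q'|\le\sigma/\tau$, and by (7),

$$f_\sigma(\mathbf w)\ge I(X;X+\sigma Z)\ge I(Q;Q'\mid\Xi)\ge h(Q\mid\Xi)-\kappa(\sigma/\tau).$$

It remains to show that $h(Q\mid\Xi)\ge h_k$. We use the antichain argument of Erdős [13], whose entropy form appears in [14]. For fixed $\Xi$, $Q$ is a strictly increasing function of a uniform point of $\{0,\dots,m-1\}^k$ or of $\{0,1\}^{nk}$. Such a product can be partitioned into chains that occupy consecutive ranks and are symmetric about the middle rank [15]. On a chain of $L$ points, any $r$ values of $Q$ account for at most $\min(r,L)$ points. The $r$ central values of the rank $\sum_{j\in J}U_j$ attain this number on all chains at once. Thus the law of $Q$ is majorized by that of the rank, and its entropy is at least $h_k$. ∎

### Proof of Lemma 2

By scale invariance and continuity, it is enough to consider $\mathbf v=\mathbf w+t\mathbf e$ with $t\ge0$. Put $\phi(\mathbf x,s)=H(\mathbf{xU}+sZ)-H(sZ)$. Setting an entry of $\mathbf x$ to zero does not increase $\phi$, and decreases it by at most $h(U_1)$. Since $\mathbf v$ and $\mathbf w$ differ in one entry, $\phi(\mathbf v,s)\le\phi(\mathbf w,s)+h(U_1)$.

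Moreover, $\phi(\mathbf w,s)$ is nonincreasing in $s$, while $\phi(\mathbf w,s)+\log s$ is nondecreasing. Therefore

$$f_\sigma(\mathbf v)+\log\|\mathbf v\|\le f_\sigma(\mathbf w)+h(U_1)+\log\max(\|\mathbf v\|,\|\mathbf w\|).$$

The lemma follows from

$$\frac{\max(\|\mathbf v\|,\|\mathbf w\|)}{\mathbf{vc}}\le\frac{\|\mathbf w\|+t}{\mathbf{wc}+t\|\mathbf c\|_\infty}\le\max\Big(\frac{\|\mathbf w\|}{\mathbf{wc}},\frac1{\|\mathbf c\|_\infty}\Big).$$
∎

### Proof of Lemma 3

By Fano's inequality, each unit vector $\bar{\mathbf w}$ has a radius $r>0$ such that $h(\bar{\mathbf w}\mathbf U\mid\mathbf{wU}+\sigma Z)\le\epsilon/2$ whenever $\|\mathbf w-\bar{\mathbf w}\|<r$ and $\sigma<r$. We also require $1-r\sqrt K\ge e^{-\epsilon/2}$. Finitely many of these balls cover the unit sphere. Take $\sigma$ below all their radii.

Let $\|\mathbf w\|=1$, and let $\bar{\mathbf w}$ be the center of one of these balls containing $\mathbf w$. Let $\mathbf w^*$ be the projection of $\mathbf w$ on the line of $\bar{\mathbf w}$, and put $\boldsymbol\delta=\mathbf w-\mathbf w^*$ and $X=\bar{\mathbf w}\mathbf U$. For $\mathbf v=\mathbf w^*+t\boldsymbol\delta$ with $0\le t\le1$, we have $t\le\|\mathbf v\|\le1$. The chain rule and data processing give

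$$f_\sigma(\mathbf v)\le h(X)+I(\mathbf U;t\boldsymbol\delta\mathbf U+\sigma\|\mathbf v\|Z\mid X)\le h(X)+I(\mathbf U;\boldsymbol\delta\mathbf U+\sigma Z\mid X).$$

The right side equals $f_\sigma(\mathbf w)+h(X\mid\mathbf{wU}+\sigma Z)\le f_\sigma(\mathbf w)+\epsilon/2$, and it also bounds $f_0(\mathbf w^*)=h(X)$. Finally,
$$\mathbf{vc}\ge\mathbf{wc}-r\sqrt K\|\mathbf c\|_\infty\ge e^{-\epsilon/2}\mathbf{wc}.$$
∎

### Proof of Lemma 4

The path sets the entries to zero one at a time, along segments. The function $g(\mathbf v)=\log(\|\mathbf v\|/\mathbf{vc})$ has convex sublevel sets, so on a segment it is largest at an end. On each segment, $h(\mathbf{vU})$ exceeds its value at either end by at most $h(U_1)$. It is thus enough to show that $\Phi_0\le\Phi_0(\mathbf w^*)+\beta$ at the vertices of the path.

First delete entries for as long as this can be done within the half-space without increasing $g$. These steps do not increase $\Phi_0$. Let $\mathbf w$ be the resulting vector, and suppose it has at least two nonzero entries. Rescale $\mathbf w$ and $\mathbf c$ so that $\|\mathbf w\|=\mathbf{wc}=1$, which only shifts $\Phi_0$ by a constant. Since no further such deletion is possible, each nonzero entry satisfies

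$$1-w_jc_j<\sqrt{1-w_j^2}\le1-w_j^2/2.$$

Any nonzero $\mathbf v$ obtained from $\mathbf w$ by deletions therefore has $\mathbf{vc}>\|\mathbf v\|^2/2$. Hence $\Phi_0(\mathbf v)\le h(\mathbf{vU})-\log\|\mathbf v\|+\log2$.

Now delete the remaining entries, except the last, in increasing order of modulus. Summing (8) shows that $h(\mathbf{vU})-\log\|\mathbf v\|\le h(\mathbf{wU})+\frac14=\Phi_0(\mathbf w)+\frac14$ at each vertex. ∎

### Proof of Lemma 5

In the integer case, condition on all $U_j$ outside the pairs and on the sum within each pair. This determines $\mathbf{xU}$. Up to a known constant, $\mathbf{yU}=\sum_i(y_{a_i}-y_{b_i})U_{a_i}$, which determines all the $U_{a_i}$ by rational independence. Its conditional entropy is therefore $r\,h(U_1\mid U_1+U_2)$.

In the other case, let $u_1,u_2$ be the two chosen values. Condition on everything except the order within those pairs whose values are $\{u_1,u_2\}$. Again $\mathbf{xU}$ is determined. Up to a known constant, $\mathbf{yU}=\frac12(u_1-u_2)\sum\pm(y_{a_i}-y_{b_i})$, where the sum runs over these pairs and the signs are independent and fair. This sum determines the signs, whose expected number is $2\pi_1\pi_2r$. ∎

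### Proof of Lemma 6

Write $\hat y(\xi)=\sum_xy_x\omega^{\xi x}$. For prime $p$, the supports of a nonzero vector and of its transform have at least $p+1$ elements in total [16]. Since $k\le N\le6\ell=|F|$, $\hat y$ cannot vanish on all of $F$. So $\mathbf{y\Pi}\ne\mathbf 0$.

Let $r=\operatorname{rk}(\mathbf{y\Pi})$. As $2\mathbf{y\Pi}=\mathbf y-\mathbf{yV}$, we have $\operatorname{rk}(\mathbf{yV})\ge r-k$, and it suffices to prove $r\ge N-\ell+1$. The argument is modeled on the distance bound for rank-metric codes [17].

The vector $\mathbf{y\Pi}$ lies in the complex span $\mathcal R$ of $r$ linearly independent rational vectors. For an element of $\mathcal R$, having a transform that vanishes outside $F$ is a linear system over $\mathbb Q(\omega)$. This system has a nonzero solution, hence also a nonzero solution $\mathbf u\in\mathcal R$ with entries in $\mathbb Q(\omega)$.

Apply the automorphism $\omega\mapsto\omega^{\alpha^j}$ to the entries of $\mathbf u$. This gives a vector $\mathbf u_j\in\mathcal R$ whose transform has support $\alpha^j\operatorname{supp}\hat u$. Let $i<\ell$ be the largest index for which $\operatorname{supp}\hat u$ meets $\alpha^iG$. For $0\le j\le N-\ell$, the last of the cosets $G,\alpha G,\dots,\alpha^{N-1}G$ met by $\operatorname{supp}\hat u_j$ is $\alpha^{i+j}G$. These $N-\ell+1$ vectors of $\mathcal R$ are therefore linearly independent. ∎

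### Proof of Lemma 7

Fix $a$. For $d\ne0$, put $x=a+d$, $y=a+2d$ and $z=a+(1+\zeta)d$. Since $\zeta-1=\zeta^2$ and $-1\in G$, all differences between $x,y,z$ lie in $dG$, and so does $a-x$. If none of $x,y,z$ belongs to $\mathcal B$, invariance and antisymmetry give

$$\Omega_{xa}=\Omega_{xy}=\Omega_{xz}=-\Omega_{zx}=-\Omega_{zy}=\Omega_{yz}=\Omega_{yx}=-\Omega_{xy}.$$

Thus $\Omega_{a,a+d}=0$. Each of $x,y,z$ is an injective function of $d$, so this applies to all but at most $3|\mathcal B|$ values of $d$. ∎

### Proof of Lemma 8

The integers $y_a=\sum_bP_{ab}z_b$ satisfy $\sum_{a\in J}y_a^2=p\|\mathbf z\mathbf\Pi_J\|^2\le0.16p$. So at least $2K/3-0.16p>p/2$ of them vanish. By Euler's criterion,

$$y_a\equiv\sum_bz_b\det(a,b)^{(p-1)/2}\pmod p.$$

This is a binary form of degree $(p-1)/2$ in $a$. It has more projective zeros than its degree, so it vanishes identically. Hence $\mathbf y/p$ is an integer vector, and $\mathbf z=(\mathbf y/p)\mathbf P\in\Lambda$. ∎

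### Proof of Lemma 9

Since $f_\sigma\ge f_s$, we may take $\sigma=s$. Note that $s^2p\to0$.

(i) After a change of sign, write $\mathbf v=\mathbf r_a+\boldsymbol\delta$ with $\|\boldsymbol\delta\|\le\tau$. The variable $X=\sqrt p\,\mathbf r_a\mathbf U$ is integer valued. The variable $\sqrt p\,(\mathbf{vU}+sZ-\mathrm E\boldsymbol\delta\mathbf U)$ differs from it by at most $\sqrt p(\tau\sqrt n/2+s)=3s\sqrt p$ in mean absolute value. Rounding it gives $X+R$ with $\mathrm E|R|\le6s\sqrt p$. By (7),
$$f_s(\mathbf v)\ge I(X;X+R)\ge h^*-h(R)=h^*-o(1).$$

(ii) As in Littlewood–Offord theory [18], we bound the characteristic function through the distance $d(t)$ from $t\mathbf v$ to $\mathbb Z^K$. Let $q$ be the density of $\mathbf{vU}+sZ$, and put $A=\pi^2n$ and $B=4\pi^2s^2$. Plancherel's formula, with the inequality $|\cos x|\le e^{-x^2/2}$ for $|x|\le\pi/2$, gives

$$\int q^2=\int e^{-Bt^2}\prod_j\cos^{2n}(\pi tv_j)\,dt\le\int e^{-Ad(t)^2-Bt^2}dt.$$

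The values of $t$ with $|t|>T$ or $d(t)>1/5$ contribute at most $(e^{-BT^2}+e^{-A/25})\sqrt{\pi/B}$, which is $o(1/(sK))$.

For any other $t$, the integer point $\mathbf z$ nearest to $t\mathbf v$ satisfies $\|\mathbf z\mathbf\Pi_J\|\le2/5$, so $\mathbf z\in\Lambda$ by Lemma 8. Two such points span a parallelogram of area at most $2T/5+1/25<p$, whereas two nonparallel vectors of $\Lambda$ span an area of at least $p$. All these points are therefore integer multiples of a single nonzero $\mathbf z_0\in\Lambda$.

Put $x=\mathbf z_0\mathbf v^{\mathrm T}$ and $y^2=\|\mathbf z_0\|^2-x^2$. The remaining values of $t$ contribute at most

$$\sum_{k\in\mathbb Z}\int e^{-A\|t\mathbf v-k\mathbf z_0\|^2-Bt^2}dt=\sqrt{\frac\pi{A+B}}\sum_{k\in\mathbb Z}e^{-\lambda k^2},\qquad\lambda=Ay^2+\frac{AB}{A+B}x^2.$$

If $\|\mathbf z_0\|^2\ge2p$, then $\lambda\ge2pAB/(A+B)=(1-o(1))2Bp$. Otherwise $\mathbf z_0=\pm\sqrt p\,\mathbf r_a$ for some $a$. Then $\theta(\mathbf v)\ge\tau$ implies $y^2\ge p\tau^2/2$, so that $\lambda\ge Ap\tau^2/2=2Bp$.

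Since $\sum_ke^{-\lambda k^2}\le1+\sqrt{\pi/\lambda}$, $Bp\to0$ and $\sqrt{np}\le K$, both cases yield

$$\int q^2\le\frac{1+o(1)}{\pi s\sqrt{8np}}.$$

By Jensen's inequality, $H(\mathbf{vU}+sZ)\ge-\log\int q^2$. Hence $f_s(\mathbf v)\ge\frac12\log(4\pi np/e)-o(1)$. By (6), $h^*\le\frac12\log(\pi enp/2)+o(1)$. Subtracting gives the result. ∎
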